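# Verified Learning of High-dimensional Simplices from Noisy Samples of a Convex Body

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for learning a simplex from noisy samples presuppose that the data come from a simplex. We ask whether the samples themselves can confirm this. Suppose that points are drawn uniformly from an arbitrary convex body in $\mathbb R^K$ and observed through Gaussian noise of known variance. We give an algorithm that either rejects or returns a simplex. Whatever the body, it is unlikely to return a simplex at total variation distance more than $\varepsilon$ from it, and it is unlikely to reject a true simplex. It uses $O(\gamma^6\min\{K^3/\varepsilon^4,\ \mathrm{poly}(K)/\varepsilon^2\})$ samples, where $\gamma\asymp1+1/\mathrm{SNR}$ for regular simplices. At low SNR, $\Omega(\gamma^6K^3/\varepsilon^2)$ samples are necessary even if the candidate simplex is supplied. The main ingredient is a rigidity theorem: the distance from a convex body to a simplex is at most $\mathrm{poly}(K)$ times the discrepancy between their moments of order at most three.

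## 1 Introduction

In spectral unmixing and in the analysis of mixed tissues, one fits a simplex to data and reads its vertices as pure components. This reading is justified only if the underlying shape is a simplex. Noise makes the shape hard to inspect, since it blurs the flat facets and sharp corners that distinguish a simplex from other convex bodies.

Saberi et al. (2023) study the model
$$Y_i=X_i+\sigma Z_i,\qquad i=1,\dots,n,\tag{1}$$
where the $X_i$ are uniform on an unknown simplex in $\mathbb R^K$ and the $Z_i$ are independent standard Gaussian vectors. Their denoising theorem says that two simplices are close whenever their noisy versions are close, with a loss that is exponential in $K/\mathrm{SNR}^2$. We ask what happens when only one of the two bodies is a simplex. **Can another convex body imitate a simplex once noise is added, or can the simplex assumption be verified from noisy data?**

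General results are discouraging. Learning a convex body takes $2^{\Omega(\sqrt K)}$ samples even without noise (Goyal & Rademacher, 2009). Under Gaussian noise, the minimax Hausdorff error decays only polylogarithmically in $n$ (Brunel et al., 2021).

We show that neither obstacle is present at a simplex. If $D_3$ denotes the discrepancy between the moments of order at most three of a convex body $B$ and a simplex $S$, then
$$\mathrm{TV}(B,S)\le\min\left\{\mathrm{poly}(K)\,D_3,\ CK^{3/4}\sqrt{D_3}\right\}.$$
This yields a denoising theorem with polynomial loss, in which one of the bodies is arbitrary. It also yields a learner that checks its own model, with polynomially many samples and at the parametric rate.

The proof of the linear bound has three parts. 1) We lift $B$ to a log-concave measure on a cone and enclose it in a simplex close to $S$. 2) Using two-dimensional marginals, we show that little of the missing volume lies near faces of codimension two. 3) A flux inequality shows that little of it can lie anywhere else.

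### 1.1 Related Works

The relevant literature falls into two groups: statistical work that assumes a simplex, and geometric work on recovering bodies from moments.

In the first group, Anderson et al. (2013) learn a noiseless simplex in polynomial time from third moments, and Najafi et al. (2021) show that $\widetilde O(K^2/\varepsilon)$ noiseless samples suffice. With noise, Saberi et al. (2023; 2025) state the upper bound $(K^2/\varepsilon^2)e^{O(K/\mathrm{SNR}^2)}$. The later paper adds the lower bound $\Omega(K^3\sigma^2/\varepsilon^2+K/\varepsilon)$. These results give no guarantee about the noiseless body when it is not a simplex. Our formulation of such a guarantee follows the testable learning framework of Rubinfeld & Vasilyan (2023).

In the second group, Gravin et al. (2012) and Kohn et al. (2020) study the moments of bodies known to be polytopes. Closest to our question is the work of Kousholt & Schulte (2021). They show that a convex body cut out of a container by a polynomial of degree $d$ is determined, among convex bodies in that container, by its moments up to order $d$. A polynomial vanishing on all facets of a simplex has degree at least $K+1$. Their stability estimates are planar and need a growing number of moments.

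Bubeck & Eldan (2015) and Lee & Yue (2021) prove sharp skewness bounds, which are attained by the facet directions of orthants and simplices. This extremality is our starting point, and exact determination by three moments can be deduced from its equality case. Our contribution is stability that is linear in the error and polynomial in the dimension. The lifting to a cone appears in Anderson et al. (2013) and Klartag (2018). Our square-root bound also uses the sharp entropy inequality from a recent preprint (OpenAI, 2026). The linear bound does not.

Section 2 defines the problem, Section 3 states the results, and Section 4 lists what remains open. The proofs are in the appendices.

## 2 Notation and Definitions

Let $K\ge2$ and $N=K+1$. The letters $c,C,A$ denote positive absolute constants that may change from line to line. For a convex body $B\subset\mathbb R^K$, we write $|B|$ for its volume, $f_B$ for its uniform density and $\mathbb E_B$ for the corresponding expectation. The total variation distance between two uniform distributions is
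$$\mathrm{TV}(B,S)=1-|B\cap S|/\max\{|B|,|S|\}.$$
We write $G_\sigma$ for the density of $\mathcal N(0,\sigma^2I)$, and $\pi$ for the law of $N$ independent standard exponential variables.

**Definition 2.1 (Moment Discrepancy).** For a convex body $B$ and a simplex $S$, let
$$D_k(B,S)=\sup\{|\mathbb E_Bp-\mathbb E_Sp|:\ p\text{ a polynomial},\ \deg p\le k,\ \mathrm{Var}_S\,p\le1\}.$$

**Definition 2.2 (Noise Index).** The noise index of $S$ is $\gamma(S)=(1+\sigma^2\|\mathrm{Cov}(S)^{-1}\|)^{1/2}$.

Let $\lambda:\mathbb R^K\to\mathbb R^N$ be the barycentric coordinate map of $S$, and let $J$ be its Jacobian. The covariance of the uniform Dirichlet law gives
$$\mathrm{Cov}(S)^{-1}=N(N+1)J^\top J.\tag{2}$$
With $\mathrm{SNR}=\mathrm{diam}(S)/(K\sigma)$, a regular simplex therefore has $\gamma\asymp1+1/\mathrm{SNR}$. A simplex that is $(\underline\theta,\bar\theta)$-isoperimetric in the sense of Saberi et al. (2023) has all heights at least $\mathrm{diam}(S)/(\underline\theta\bar\theta)$. The row norms of $J$ are the inverse heights, so such a simplex has $\gamma^2\le1+C(\underline\theta\bar\theta)^2K/\mathrm{SNR}^2$.

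We use the following known results.

- **(F1)** Marginals and convolutions of log-concave functions are log-concave (Prékopa, 1973). In dimensions one and two, a log-concave density is at most $C(\det\mathrm{Cov})^{-1/2}$ (Lovász & Vempala, 2007).
- **(F2)** Let $X$ be a real log-concave variable, $b_0=\mathbb P(X>0)$ and $b_k=\mathbb EX_+^k/k!$. Then $b_k^2\ge b_{k-1}b_{k+1}$ for $k\ge1$ (Borell, 1973). In particular, $\mathrm{Var}\,X\le(\mathbb EX)^2$ if $X\ge0$.
- **(F3)** Under a log-concave law, a nonzero polynomial $p$ of degree at most $d\le6$ satisfies $\mathbb P(|p|\le t\|p\|_2)\le Ct^{1/d}$, and $\|p\|_q\le Cq^d\|p\|_2$ for $q\ge2$ (Carbery & Wright, 2001). By the first bound and Chebyshev's inequality, $\|p\|_2$ changes by at most a constant factor between two log-concave laws at TV distance at most $1/4$.
- **(F4)** For every Borel set $F$, the Euclidean outer Minkowski content satisfies $\pi^+(F)\ge c\,\pi(F)(1-\pi(F))$ (Bobkov & Houdré, 1997).
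- **(F5)** Every log-concave density on $\mathbb R^N$ has differential entropy at least $N+\frac12\log\det\mathrm{Cov}$ (OpenAI, 2026).

### 2.1 Problem Definition

We observe (1), with the $X_i$ uniform on an unknown convex body $B$.

**Definition 2.3 (Verified Learner).** A verified learner receives $\sigma$, $\gamma\ge1$, $\varepsilon\in(0,1)$ and the samples. It either rejects or returns a simplex $T$, subject to two conditions.

- *Soundness.* For every convex body $B$, the probability of returning a $T$ with $\mathrm{TV}(B,T)>\varepsilon$ is at most $0.1$.
- *Completeness.* If $B$ is a simplex with $\gamma(B)\le\gamma$, the probability of rejection is at most $0.1$.

Such an algorithm learns simplices. It also rejects, with probability at least $0.9$, any convex body at distance more than $\varepsilon$ from all simplices.

## 3 Verified Learning of Noisy Simplices

We begin with an outline.

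(*Lifting*): An independent random dilation turns the simplex into $\pi$, and turns $B$ into a log-concave measure.

(*Rigidity*): If this measure nearly shares its first three moments with $\pi$, then $B$ is close to the simplex.

(*Denoising*): These moments can be read from noisy data at polynomial cost.

(*Verification*): One half of the sample proposes a simplex, and the other half tests its moments.

### 3.1 Lifting

Fix $B$ and $S$. Let $X$ be uniform on $B$, and let $R\sim\mathrm{Gamma}(N,1)$ be independent of $X$. The *lift of $B$ relative to $S$* is the law $\mu$ of $x=R\lambda(X)$. It has the log-concave density
$$\frac{|S|}{|B|}\,e^{-\sum_ix_i}\,\mathbf 1_V(x),\qquad V=\{r\lambda(z):r\ge0,\ z\in B\}.\tag{3}$$
If $B=S$, then $\mu=\pi$. For a multi-index $\alpha$, let $a_\alpha=\mathbb E_\mu x^\alpha/\alpha!$, which equals $1$ when $\mu=\pi$. Define
$$\delta=\sum_{i=1}^N(2a_{2e_i}-a_{e_i}-a_{3e_i}),\qquad \mathcal D(B,S)^2=D_3^2+ND_2^2+N^2\delta^2.$$
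Let $L_1(s)=1-s$, $L_2(s)=1-2s+s^2/2,\dots$ be the Laguerre polynomials. Their products $L_\alpha(x)=\prod_iL_{\alpha_i}(x_i)$ are orthonormal under $\pi$.

**Lemma 3.1 (Moments of the Lift).** *For $k\le3$, we have $D_k^2\asymp\sum_{1\le|\alpha|\le k}(\mathbb E_\mu L_\alpha)^2$. Consequently,*
$$\max_{|\alpha|\le3}|a_\alpha-1|\le CD_3,\qquad \mathcal D\le CN^{3/2}D_3,\qquad \sum_i(a_{2e_i}-a_{e_i})^2\le CD_2^2,$$
*and $\|\mathrm{Cov}(\mu)-I\|_F\le CD_2$ whenever $D_2\le1$.*

### 3.2 Rigidity

The next lemma limits how much of $B$ can lie beyond one facet of $S$.

**Lemma 3.2 (Nearly Exponential Marginals).** *Let $X$ be real and log-concave, and suppose that $a_k=\mathbb EX^k/k!$ satisfies $|a_k-1|\le\Delta\le c$ for $k=1,2,3$. Then $d=a_2^2/a_1-a_3$ lies in $[0,C\Delta]$, and*
$$\mathbb P(X<0)\le C\sqrt d,\qquad \mathbb P(X<r)\ge r-C(r^2+\Delta)\quad\text{for all }r\ge0.$$

Both lemmas are proved in Appendix B. We can now state the main geometric result.

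**Theorem 3.3 (Three Moments Determine a Simplex Stably).** *For every simplex $S$ and every convex body $B$ in $\mathbb R^K$:*

*(a) $\mathrm{TV}(B,S)\le K^AD_3(B,S)$.*

*(b) $\mathrm{TV}(B,S)\le C\sqrt{\mathcal D(B,S)}\le C'K^{3/4}\sqrt{D_3(B,S)}$.*

Part (b) is proved in Appendix A and is the only place where (F5) is used. Part (a) is proved in Appendix C. It requires more than a study of one facet at a time, because bending a facet by $t$ may change the skewness in its normal direction by only $t^2$. The first-order effect has to be found in the other directions.

### 3.3 Denoising

For a polynomial $p$ of degree at most three, set $\hat p=p-\frac{\sigma^2}2\sum_j\partial_j^2p$. Then $\mathbb E\hat p(z+\sigma Z)=p(z)$, so $\hat p(Y)$ is an unbiased estimate of $\mathbb E_Bp$.

**Lemma 3.4 (Cost of Removing the Noise).** *If $X$ is uniform on a simplex $S$ and $\deg p\le3$, then*
$$\mathbb E_S|\nabla p|^2\le C\|\mathrm{Cov}(S)^{-1}\|\,\mathbb E_Sp^2,\qquad \mathbb E\,\hat p(X+\sigma Z)^2\le C\gamma(S)^6\,\mathbb E_Sp^2.$$

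**Theorem 3.5 (Recovery of a Simplex among Convex Bodies).** *Let $S$ be a simplex and $B$ any convex body. Put $t=\mathrm{TV}(f_B*G_\sigma,f_S*G_\sigma)$ and $u=\gamma(S)^3\,t\log^3(e/t)$. Then*
$$\mathrm{TV}(B,S)\le\min\{K^Au,\ CK^{3/4}\sqrt u\}.$$

For isoperimetric simplices, the loss is thus polynomial in $K$ and $1/\mathrm{SNR}$, and nothing but convexity is required of $B$.

### 3.4 Verification

**Theorem 3.6 (Sample Complexity of Verified Learning).** *There is a verified learner that uses at most*
$$C\gamma^6\min\left\{\frac{K^A}{\varepsilon^2},\ \frac{K^3}{\varepsilon^4}\right\}$$
*samples.*

In Theorems 3.5 and 3.6, the first term of the minimum does not depend on (F5).

Our last result gives a body that imitates a simplex as well as Theorem 3.3(b) allows at constant distance. It is obtained by shaving all faces of codimension two.

**Theorem 3.7 (Lower Bound).** *Let $K\ge C$, $\varepsilon\le c$ and $\gamma\ge K^6$. There are a noise level $\sigma$, a regular simplex $S'$ with $\gamma(S')=\gamma$, and a convex polytope $B$ such that*
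$$\mathrm{TV}(B,S')\ge3\varepsilon,\qquad D_3(B,S')\le\frac{C\varepsilon}{K^{3/2}},\qquad \chi^2(f_B*G_\sigma\,\|\,f_{S'}*G_\sigma)\le\frac{C\varepsilon^2}{\gamma^6K^3}.$$
*Every verified learner therefore needs at least $c\gamma^6K^3/\varepsilon^2$ samples, even if it is given $S'$.*

Hence the factor $K^{3/4}$ in Theorem 3.3(b) is optimal. For $\gamma\ge K^6$ and fixed small $\varepsilon$, the sample complexity of verified learning is $\Theta(\gamma^6K^3)$. Theorems 3.5–3.7 are proved in Appendix A.

## 4 Conclusions

Among convex bodies, a simplex is determined by three moments, with a linear modulus and a constant polynomial in the dimension. The simplex assumption can therefore be checked from polynomially many noisy samples.

Several questions remain open. The exponent $A$ given by our proof is large, and we do not know whether Theorem 3.3(a) holds with the factor $CK^{3/2}$. Our lower bound covers only low SNR. The verification step runs in polynomial time, but we make no such claim for our search for a candidate. Finally, unlike the learner of Saberi et al. (2023), ours takes $\sigma$ as known.

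## References

- Anderson, J., Goyal, N., and Rademacher, L. Efficient learning of simplices. *COLT*, 2013.
- Bobkov, S. and Houdré, C. Isoperimetric constants for product probability measures. *Ann. Probab.*, 1997.
- Borell, C. Complements of Lyapunov's inequality. *Math. Ann.*, 1973.
- Brunel, V.-E., Klusowski, J., and Yang, D. Estimation of convex supports from noisy measurements. *Bernoulli*, 2021.
- Bubeck, S. and Eldan, R. The entropic barrier: a simple and optimal universal self-concordant barrier. *COLT*, 2015.
- Carbery, A. and Wright, J. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 2001.
- Goyal, N. and Rademacher, L. Learning convex bodies is hard. *COLT*, 2009.
- Gravin, N., Lasserre, J., Pasechnik, D., and Robins, S. The inverse moment problem for convex polytopes. *Discrete Comput. Geom.*, 2012.
- Klartag, B. Isotropic constants and Mahler volumes. *Adv. Math.*, 2018.
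- Kohn, K., Shapiro, B., and Sturmfels, B. Moment varieties of measures on polytopes. *Ann. Sc. Norm. Super. Pisa*, 2020.
- Kousholt, A. and Schulte, J. Reconstruction of convex bodies from moments. *Discrete Comput. Geom.*, 2021.
- Lee, Y. T. and Yue, M.-C. Universal barrier is $n$-self-concordant. *Math. Oper. Res.*, 2021.
- Lovász, L. and Vempala, S. The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms*, 2007.
- Lugosi, G. and Mendelson, S. Sub-Gaussian estimators of the mean of a random vector. *Ann. Statist.*, 2019.
- Najafi, A., Ilchi, S., Saberi, A. H., Motahari, S. A., Khalaj, B. H., and Rabiee, H. R. On statistical learning of simplices: unmixing problem revisited. *Ann. Statist.*, 2021.
- OpenAI. A sharp entropy bound and the simplex inequality for isotropic constants. Preprint, github.com/openai/math, October 2026.
- Prékopa, A. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 1973.
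- Rubinfeld, R. and Vasilyan, A. Testing distributional assumptions of learning algorithms. *STOC*, 2023.
- Saberi, A. H., Najafi, A., Motahari, S. A., and Khalaj, B. H. Sample complexity bounds for learning high-dimensional simplices in noisy regimes. *ICML*, 2023.
- Saberi, A. H., Najafi, A., Motahari, S. A., and Khalaj, B. H. Fundamental limits of learning high-dimensional simplices in noisy regimes. arXiv:2506.10101, 2025.
- Warren, H. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 1968.
- Wu, Y. and Yang, P. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.*, 2020.

## A Proof of Theorems

**Proof of Theorem 3.3(b).** We may assume $\mathcal D\le c$. Apply Lemma 3.2 to each coordinate of the lift. The corresponding deficits are
$$d_i=2a_{2e_i}-a_{e_i}-a_{3e_i}+(a_{2e_i}-a_{e_i})^2/a_{e_i}.$$
By Cauchy–Schwarz and Lemma 3.1,
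$$\frac{|B\setminus S|}{|B|}\le\sum_i\mu(x_i<0)\le C\sqrt{N(|\delta|+D_2^2)}\le C\sqrt{\mathcal D}.$$
By (3), the entropy of $\mu$ is $N+\log(|B|/|S|)$. Thus (F5) gives
$$\log(|B|/|S|)\ge\tfrac12\log\det\mathrm{Cov}(\mu)\ge-C\sqrt ND_2\ge-C\mathcal D.$$
The last two displays give $\mathrm{TV}(B,S)\le C\sqrt{\mathcal D}$. The second inequality follows from Lemma 3.1. ∎

**Proof of Theorem 3.5.** We may assume $t\le1/4$. Let $\deg p\le3$, $\mathbb E_Sp=0$ and $\mathbb E_Sp^2\le1$. By Lemma 3.4 and (F3), the $L^q$ norm of $\hat p$ is at most $Cq^3\gamma(S)^3$ under both noisy laws. Hölder's inequality gives
$$|\mathbb E_Bp|\le\int|\hat p|\,|(f_B-f_S)*G_\sigma|\le Cq^3\gamma(S)^3t^{1-1/q}.$$
Taking $q=\log(e/t)$ gives $D_3\le Cu$, and Theorem 3.3 applies. ∎

**Proof of Theorem 3.6.** Take $2n$ samples and put $\zeta=\gamma^3N^{3/2}/\sqrt n$. With the stated sample size, we can make $\zeta\le c\max\{\varepsilon K^{-A},\varepsilon^2\}$, where $A$ is the exponent of Theorem 3.3(a) and $c$ is as small as needed.

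*The candidate.* We use a uniform median-of-means estimate, in the spirit of Lugosi & Mendelson (2019). Split the first $n$ samples into $C_0N$ equal blocks. For an affine function $u$ and $k\in\{1,2,3\}$, let $m_k(u)$ be the median of the block averages of $\widehat{u^k}$. Put $\theta=C_1\zeta/N$. Call a simplex $T$ *consistent* if
$$|\mathbb E_Tu^k-m_k(u)|\le\theta(\mathbb E_Tu^2)^{k/2}\quad\text{for all }u,k.$$
Choose a consistent $T$, and reject if there is none.

*The test.* We can write $\mathcal D(B,T)^2=\sum_l(\mathbb E_Bp_l)^2$ for a list of polynomials that depends only on $T$. It consists of:

- an orthonormal basis of the centered polynomials of degree at most three in $L^2(f_T)$;
- $\sqrt N$ times such a basis for degree at most two;
- $N$ times the polynomial obtained from $\sum_i(x_i^2-x_i-x_i^3/6)$ by setting $x=R\lambda$ and averaging over $R$.

Note that $\sum_l\mathbb E_Tp_l^2\le CN^3$. Return $T$ if
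$$\Psi=\sum_l\Big(\frac1n\sum_{i=n+1}^{2n}\hat p_l(Y_i)\Big)^2\le C_2\zeta^2,$$
and reject otherwise.

*Soundness.* Given $T$, the statistic $\Psi$ is a polynomial of degree at most six in a log-concave vector, and $\mathbb E\Psi\ge\mathcal D^2$. By (F3), if $\mathcal D>C_3\zeta$ for a large enough $C_3$, the test accepts with probability at most $0.1$. If $\mathcal D\le C_3\zeta$, Theorem 3.3 gives $\mathrm{TV}(B,T)\le\varepsilon$.

*Completeness.* Let $B$ be a simplex with $\gamma(B)\le\gamma$. Call a block bad for $(u,k)$ if its average differs from $\mathbb E_Bu^k$ by more than $\theta(\mathbb E_Bu^2)^{k/2}$. If $C_1$ is large relative to $C_0$, this has probability at most $1/8$, by Lemma 3.4, (F3) and Chebyshev's inequality.

After squaring, badness is a polynomial inequality of degree at most six in the $N$ coefficients of $u$. By Warren's (1968) bound on sign patterns, these events form a class of VC dimension $O(N)$. So for large $C_0$, with probability at least $0.95$, fewer than half of the blocks are bad for every $(u,k)$. On this event $B$ is consistent, and a candidate $T$ is chosen.

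We now show that $\mathcal D(B,T)\le C\zeta$ on this event. The case $k=2$ gives $\mathbb E_Tu^2\asymp\mathbb E_Bu^2$. Let $\mu$ be the lift of $B$ relative to $T$. By polarization, all linear forms $U_l$ on $\mathbb R^N$ satisfy
$$|(\mathbb E_\mu-\mathbb E_\pi)[U_1\cdots U_k]|\le C\theta\prod_l\|U_l\|_{L^2(\pi)},\qquad k\le3.\tag{4}$$
It follows that every monomial $P$ of degree $d\le2$ satisfies
$$\big|(\mathbb E_\mu-\mathbb E_\pi)[P(x)(x-\mathbf 1)]\big|\le C\theta.\tag{5}$$
Indeed, (4) bounds the component of this vector orthogonal to $\mathbf 1$. It also bounds the component along $\mathbf 1$, because $\mathbb E[P\,(R-N)]=d\,\mathbb EP$ under both measures.

Each $L_\alpha$ is either a polynomial in one coordinate or of the form $L_{\alpha-e_j}\cdot(1-x_j)$. Hence (4), (5) and Lemma 3.1 give $D_2\le C\sqrt N\theta$ and $D_3\le CN\theta$.

It remains to bound $\delta$. Since $B$ is a simplex, $x=\Theta\xi$ for a matrix $\Theta$ and $\xi\sim\pi$. Lemma 3.1 applied to $\mathrm{Cov}(\mu)=\Theta\Theta^\top$ gives $\|\Theta^{-1}\|\le2$. Fix $i$, let $v$ be the $i$th row of $\Theta$, and put $s_k=\sum_lv_l^k$. By (4), both $s_1$ and $s_2$ are $1+O(\theta)$. The cumulants of the exponential law give
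$$\mathrm{Cov}(L_2(x_i),\xi_l)=v_l^2+(s_1-2)v_l.$$
By (4) and (5), the vector $\mathrm{Cov}(L_2(x_i),x)$ has norm $O(\theta)$. Therefore $\sum_l(v_l^2-v_l)^2\le C\theta^2$. So $v$ is within $C\theta$ of a vector of zeros and ones, which must be a coordinate vector because $s_2=1+O(\theta)$.

Consequently $s_2=1+2b+O(\theta^2)$ and $s_3=1+3b+O(\theta^2)$ for some $b=O(\theta)$. Since
$$a_{e_i}=s_1,\qquad a_{2e_i}=\tfrac12(s_1^2+s_2),\qquad a_{3e_i}=\tfrac16(s_1^3+3s_1s_2+2s_3),$$
we get $a_{ke_i}=s_1+(k-1)b+O(\theta^2)$. The first-order terms cancel in $\delta$. Thus $|\delta|\le CN\theta^2$ and $\mathcal D\le C\zeta$.

Theorem 3.3 now gives $\mathrm{TV}(B,T)\le1/4$, so $\mathbb E_Bp_l^2\le C\mathbb E_Tp_l^2$ by (F3). By Lemma 3.4,
$$\mathbb E\Psi\le\mathcal D^2+C\gamma^6N^3/n\le C\zeta^2.$$
For large $C_2$, Markov's inequality shows that the test accepts with probability at least $0.95$. ∎

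**Proof of Theorem 3.7.** Let $S$ be a centered regular simplex with identity covariance. It lies in the ball of radius $N$. Let $l_1\le l_2$ be the two smallest barycentric coordinates of a point. For small $b>0$, set
$$B=\{z\in S:\lambda_i+\lambda_j\ge b/N^2\text{ for all }i\ne j\},\qquad U=S\setminus B.$$
Under $f_S$, the pair $(l_1,l_2)$ has density $N(N-1)^2(N-2)r^{N-3}$, where $r=1-l_1-(N-1)l_2$. This is of order $N^4$ on $\{0\le l_1\le l_2\le N^{-2}\}$. Hence $q=|U|/|S|\asymp b^2$.

*Matching moments.* Put $w_i=N\lambda_i-1$ and $P_k=\sum_iw_i^k$. On a face with $m$ vertices, the averages of $P_2$ and $P_3$ are
$$\frac{2N^2}{m+1}-N\qquad\text{and}\qquad\frac{6N^3}{(m+1)(m+2)}-\frac{6N^2}{m+1}+2N.$$
Up to $O(1/N)$, these equal $N-2$ and $2N-12$ for $m=N$, and $N+2$ and $2N$ for $m=N-2$. So the average $Q_k$ of $P_k$ over a face of codimension two satisfies
$$Q_k/\mathbb E_SP_k=1+2k/N+O(N^{-2}),\qquad k=2,3.$$

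Given $(l_1,l_2)$, the other coordinates equal $l_2+r\xi_i$, where $\xi$ is uniform Dirichlet with $N-2$ components. For these coordinates, $w_i=r(N\xi_i-1)+l_2-l_1$. On $U$ we have $l_2-l_1\le N^{-2}$ and $0\le1-r\le1/N$, and the two smallest $w_i$ equal $-r+O(1/N)$. Thus $\mathbb E[P_k\mid l_1,l_2]=r^kQ_k+O(1/N)$ on $U$. With $v=2/N-\mathbb E_U(1-r)\in[1/N,2/N]$, we obtain
$$\frac{\mathbb E_UP_k}{\mathbb E_SP_k}=1+kv+O(N^{-2}),\qquad\frac{\mathbb E_BP_k}{\mathbb E_SP_k}=1-\frac{kqv}{1-q}+O(qN^{-2}).$$

Let $S'=tS$, where $t^2=\mathbb E_BP_2/\mathbb E_SP_2$. Then $1-t\asymp q/N$ and $t^3=\mathbb E_BP_3/\mathbb E_SP_3+O(qN^{-2})$.

Let $M_k=\mathbb E_Bz^{\otimes k}-\mathbb E_{S'}z^{\otimes k}$. These tensors are invariant under the symmetries of $S$. There is no nonzero invariant linear form, and the invariant forms of degrees two and three are the multiples of $P_2$ and $P_3$. So $M_1=M_2=0$, and $M_3$ is a multiple of $\sum_i(\nabla w_i)^{\otimes3}$. The latter tensor has Frobenius norm of order $\sqrt N$, and its inner product with $M_3$ is $\mathbb E_BP_3-\mathbb E_{S'}P_3=O(q/N)$. Therefore
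$$\|M_3\|_F\le CqN^{-3/2}.$$
Iterating Lemma 3.4 gives $\|\nabla^3p\|_F^2\le C\,\mathrm{Var}_{S'}p$ for cubic $p$. Hence $D_3(B,S')\le CqN^{-3/2}$.

*Separation.* The set $B\setminus S'$ contains $\{l_1<(1-t)/N,\ \frac12N^{-2}\le l_2\le N^{-2}\}$, whose relative volume is at least $cq$. Both bodies are within $Cq$ of $S$, so $\mathrm{TV}(B,S')\asymp q$. Choose $b\asymp\sqrt\varepsilon$ so that this distance is at least $3\varepsilon$.

*Adding noise.* Choose $\sigma\asymp\gamma$ so that $\gamma(S')=\gamma$. We use the standard moment comparison for Gaussian mixtures (see Wu & Yang, 2020). Jensen's inequality gives $f_{S'}*G_\sigma\ge e^{-K/(2\sigma^2)}G_\sigma$. Moreover,
$$\int \frac{G_\sigma(y-z)G_\sigma(y-z')}{G_\sigma(y)}\,dy=e^{\langle z,z'\rangle/\sigma^2}.$$
Since $\|M_k\|_F\le CqN^k$ for every $k$, we get
$$\chi^2\le C\sum_{k\ge3}\frac{\|M_k\|_F^2}{k!\,\sigma^{2k}}\le Cq^2\Big(\frac1{N^3\sigma^6}+\frac{N^8}{\sigma^8}\Big)\le\frac{C\varepsilon^2}{K^3\gamma^6}.$$
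A verified learner returns a simplex within $\varepsilon$ of $S'$ with probability at least $0.8$ under $S'$, and at most $0.1$ under $B$. This requires $n\chi^2\ge c$. ∎

## B Proof of Lemmas

**Proof of Lemma 3.1.** The square root of the Laguerre sum is the supremum of $\mathbb E_\mu P$ over polynomials of degree at most $k$ with $\mathbb E_\pi P=0$ and $\mathbb E_\pi P^2\le1$. For such a $P$, the polynomial $p=\mathbb E_RP(R\lambda)$ has $\mathbb E_Sp=0$, $\mathbb E_Sp^2\le1$ and $\mathbb E_Bp=\mathbb E_\mu P$.

Conversely, since $\sum_i\lambda_i=1$, any $p$ of degree at most $k$ equals $(\mathbb ER^k)P(\lambda)$ for a homogeneous $P$ of degree $k$. Then $\mathbb E_\mu P=\mathbb E_Bp$ and $\mathbb E_\pi P=\mathbb E_Sp$, while
$$\mathbb E_\pi P^2=\frac{\mathbb ER^{2k}}{(\mathbb ER^k)^2}\,\mathbb E_Sp^2\le C\,\mathbb E_Sp^2.$$
This proves the equivalence.

The consequences follow from three observations. Monomials of degree at most three have bounded variance under $\pi$. The polynomial defining $\delta$ has mean zero and variance $CN$. Finally, $(s-1)^2-1=s^2-2s=2(L_2-L_1)(s)$. ∎

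**Proof of Lemma 3.2.** In (F2) we have $b_1=a_1+\mathbb EX_-$, $b_2=a_2-\mathbb EX_-^2/2$ and $b_3\ge a_3$. Therefore
$$a_2^2\ge(a_2-\mathbb EX_-^2/2)^2\ge(a_1+\mathbb EX_-)a_3.$$
This gives $0\le\mathbb EX_-\le2d\le C\Delta$ and $\mathbb EX_-^2\le C\Delta$. The density of $X$ is bounded by (F1), so $\mathbb P(X<0)^2\le C\,\mathbb EX_-$. This is the first claim.

For the second, we may assume $r\le c$. We have $\mathbb P(X<r)\le C(\sqrt\Delta+r)$, so both $\mathbb E(X-r)_-$ and $\mathbb E(X-r)_-^2$ are $O(\Delta+r^2)$. For the variable $X-r$, both $b_1$ and $b_2$ thus equal $1-r+O(\Delta+r^2)$. By (F2),
$$\mathbb P(X>r)\le b_1^2/b_2=1-r+O(\Delta+r^2).\qquad∎$$

**Proof of Lemma 3.4.** Write $p=P\circ\lambda$ with $P$ a homogeneous cubic. Let $\mathrm{Var}_i$ denote the variance in $x_i$ with the other coordinates fixed. Equivalence of norms for univariate cubics, followed by the Laguerre expansion, gives
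$$\mathbb E_\pi|\nabla P|^2\le C\sum_i\mathbb E_\pi\mathrm{Var}_iP\le3C\,\mathbb E_\pi P^2.$$
By homogeneity and $\mathbb ER^6/\mathbb ER^4\le CN^2$, it follows that $\mathbb E_S|(\nabla P)(\lambda)|^2\le CN^2\mathbb E_Sp^2$. Now (2) gives the first claim.

The Hermite expansion in $Z$ gives
$$\mathbb E\,\hat p(X+\sigma Z)^2=\sum_{k=0}^3\frac{\sigma^{2k}}{k!}\,\mathbb E_S\|\nabla^kp\|_F^2.$$
Iterating the first claim proves the second. ∎

## C Linear Stability Analysis

This appendix proves Theorem 3.3(a). Call a function $f:[0,\infty)^d\to[0,1]$ *$\theta$-small* if $1-f$ is log-concave and $f(t)\le\theta e^{t_1+\dots+t_d}$. For functions of one variable, define
$$\Lambda f=\int_0^\infty f(s)L_2(s)e^{-s}\,ds,\qquad\|f\|=\int_0^\infty|f(s)|(1+s^2)e^{-s}\,ds.$$
The functional $\Lambda$ vanishes on affine functions. The next lemma shows that, on small functions, it controls the distance to an affine function.

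**Lemma C.1.** *Let $f$ be a $\theta$-small function of one variable.*

*(i) We have $\Lambda f\ge-C\min\{1,\theta^2\}$.*

*(ii) If $\theta\le c$ and $\omega\ge\max\{\Lambda f,\theta^2\}$, there is an affine $\phi$ with coefficients $O(\theta)$ such that, for $0<s\le4$,*
$$\|f-\phi\|+s|f(s)-\phi(s)|\le C\omega,\qquad\|f\|+sf(s)\le C(f(1)+\omega).$$

*Proof.* Since $|\Lambda f|\le C$, we may assume $\theta\le c$. The function $\psi=-\log(1-f)$ is convex, and $0\le\psi\le C\theta$ on $[0,5]$. Let $\phi$ be a supporting line of $\psi$ at $4$. Its coefficients are $O(\theta)$.

On $(0,4]$ we have $f=\psi+O(\theta^2)$, and $\psi-\phi$ is a nonnegative mixture of the functions $(a-s)_+$. On $[4,\infty)$ we have $f\ge1-e^{-\phi}$. Hence, for $s>0$,
$$f(s)=\phi(s)+\int_{(0,4]}(a-s)_+\,d\varrho(a)+h(s)+O(\theta^2e^{s/2}),$$
where $\varrho$ is a nonnegative measure and $h\ge0$ is supported on $[4,\infty)$.

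Since $L_2e^{-s}=(s^2e^{-s}/2)''$, we have $\Lambda(a-\cdot)_+=a^2e^{-a}/2$. Also $L_2(s)\ge(1+s^2)/17$ for $s\ge4$. Therefore
$$\int a^2\,d\varrho(a)+\|h\|\le C(\Lambda f+C\theta^2).$$
This proves (i). The first bound in (ii) follows because $\|(a-\cdot)_+\|\le Ca^2$ and $s(a-s)_+\le a^2$.

Finally, $\phi(1)=f(1)+O(\omega)$, and both $\phi(1/2)$ and $\phi(2)$ are at least $-C\omega$. So the coefficients of $\phi$ are $O(f(1)+\omega)$, which gives the second bound. ∎

**Proof of Theorem 3.3(a).** Write $O_*(t)$ for a quantity bounded in absolute value by $N^Ct$. Let $\Delta>0$ be any upper bound on $\max_{|\alpha|\le3}|a_\alpha-1|$. By Lemma 3.1, it suffices to prove $\mathrm{TV}(B,S)=O_*(\Delta)$. We may assume $\Delta\le N^{-A_0}$ for a large absolute constant $A_0$, since otherwise the claim is trivial. None of the implicit constants below depends on $A_0$.

**Step 1: An enclosing simplex.** If a linear form $\langle\ell,\cdot\rangle$ is nonnegative on $V$, then by (F2) its standard deviation under $\mu$ is at most its mean. Thus
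$$(1-O_*(\Delta))\,|\ell|\le\langle\ell,\mathbf 1\rangle.\tag{6}$$
By duality, $V$ contains the ball of radius $1/2$ about $\mathbf 1$.

Let $p_i=\mathbf 1-(1+\tau_i)e_i$ be the point where the ray from $\mathbf 1$ in direction $-e_i$ leaves $V$. It exists because $\sum_jx_j\ge0$ on $V$. For $0\le t\le1/N$, we have $V+tp_i\subset V$, so (3) gives
$$\mu(x_i<0)\ge e^{-1}\mu(x_i<t\tau_i).$$
If $\tau_i>0$, Lemma 3.2 then gives $r-Cr^2\le C\sqrt\Delta$ for all $r\in[0,\tau_i/N]$. Hence $\tau_i\le CN\sqrt\Delta$.

Let $\ell_i$ be an inner unit normal to $V$ at $p_i$. Since $\langle\ell_i,p_i\rangle=0$, inequality (6) reads $(1+\tau_i)\ell_{ii}\ge1-O_*(\Delta)$. It follows that $|\tau_i|=O_*(\sqrt\Delta)$ and $|\ell_i-e_i|=O_*(\Delta^{1/4})$.

Rescale the $\ell_i$ by factors $1+O_*(\Delta^{1/4})$ so that they sum to $\mathbf 1$. Let $I+H$ be the matrix with these rows. Then $(I+H)\lambda$ is the barycentric coordinate map of a simplex $T\supset B$, and
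$$\beta:=\max_{i,j}|H_{ij}|=O_*(\Delta^{1/4}).$$

The lift of $B$ relative to $T$ is the law $\nu$ of $y=(I+H)x$. It is $\pi$ conditioned on the cone $W=(I+H)V\subset\mathbb R_+^N$. This cone contains the ball of radius $1/4$ about $\mathbf 1$. It also contains the points $q_i=(I+H)p_i$, which satisfy
$$q_{ii}=0,\qquad|q_{ij}-1|\le\kappa\ \ (j\ne i),\qquad\text{for some }\kappa=O_*(\Delta^{1/4}).\tag{7}$$
For the rest of the proof, put
$$\varepsilon=1-\pi(W)=\mathrm{TV}(B,T),\qquad\omega=\Delta+\beta^2+\varepsilon^{3/2}.$$
Let $u_i=\sum_{l\ne i}H_{il}$. Expanding $y^\alpha$ to first order in $H$ gives, for $|\alpha|\le3$,
$$m_\alpha:=\frac{\mathbb E_\nu y^\alpha}{\alpha!}=1+\sum_{i:\alpha_i\ge1}\Big(u_i+\sum_lH_{il}\alpha_l\Big)+O_*(\Delta+\beta^2).\tag{8}$$

**Step 2: A rough bound on the missing volume.** For $s\ge0$, let
$$F(s)=\pi(W-s\mathbf 1)=e^{Ns}F(0)\,\nu(\min_jy_j\ge s).$$
The set $W-(s+h)\mathbf 1$ contains the $h/4$-neighborhood of $W-s\mathbf 1$. So $F$ is nondecreasing, and (F4) gives
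$$F'\ge cF(1-F)\quad\text{almost everywhere}.\tag{9}$$
It follows that $F(s)/F(0)\ge1+cs\varepsilon$ for $s\le1$. Indeed, either $1-F\ge\varepsilon/2$ throughout $[0,s]$, or $F$ has already increased by $\varepsilon/2$.

By (8) and Lemma 3.2, $\nu(y_j<s)\ge s-O_*(s^2+\Delta^{1/4})$. By (F1), $\nu(y_i<s,\ y_j<s)\le Cs^2$ for $i\neq j$. For $s\le1/N$, Bonferroni's inequality then gives
$$F(s)/F(0)\le1+O_*(s^2+\Delta^{1/4}).$$
Taking $s=\Delta^{1/8}$, we obtain $\varepsilon=O_*(\Delta^{1/8})$.

**Step 3: The missing volume near faces of codimension two.** Let $U=\mathbb R_+^N\setminus W$, and let $\rho$ be the restriction of $\pi$ to $U$. For $t\in\mathbb R_+^N$, set
$$g(t)=\pi(U-t)=e^{\sum_jt_j}\rho(y\ge t).$$
Since $1-g(t)=\pi(W-t)$, the function $g$ is $\varepsilon$-small by (F1).

Fix $i\ne j$. Write $g_i(s)=g(se_i)$ and $g(s,t)=g(se_i+te_j)$. For $\alpha=ae_i+be_j$, write $m_{ab}=m_\alpha$ and
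$$r_{ab}=\int\frac{y^\alpha}{\alpha!}\,d\rho=1-(1-\varepsilon)m_{ab}=\mathbb E\,g(\Gamma_a,\Gamma_b').$$
Here $\Gamma_a,\Gamma'_b$ are independent Gamma variables of shapes $a,b$, shape zero means the constant $0$, and the last equality is Fubini's theorem. The first-order terms of (8) cancel in the following two combinations:
$$\Lambda g_i=r_{30}-2r_{20}+r_{10}=O_*(\omega),\tag{10}$$
$$r_{00}-(2r_{10}-r_{20})-(2r_{01}-r_{02})+(3r_{11}-r_{21}-r_{12})=O_*(\omega).\tag{11}$$
By (10) and Lemma C.1, there is an affine $\phi_i$ with coefficients $O(\varepsilon)$ such that
$$r_{a0}=\phi_i(a)+O_*(\omega)\ \ (a=1,2,3),\qquad g_i(s)=\phi_i(s)+O_*(\omega/s)\ \ (0<s\le1).\tag{12}$$

We need a similar statement in two variables. Let $\phi_{ij}$ be a supporting affine function of $-\log(1-g(s,t))$ at $(1,1)$. Its coefficients are $O(\varepsilon)$. Define $z$ by $1-g=(1-z)e^{-\phi_{ij}}$. Then $z(1,1)=0$ and $0\le z\le\min\{1,g+|\phi_{ij}|\}$, so $z$ is $C\varepsilon$-small. Expanding the exponential and using $z\le\sqrt z$ in the product term gives
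$$g=\phi_{ij}+z+O(\varepsilon^{3/2}e^{3(s+t)/4}).\tag{13}$$

For $0<t\le1$, condition on whether the $j$th exponential variable exceeds $t$. This gives
$$g_i(s)=e^{-t}g(s,t)+(1-e^{-t})g_t^*(s),\qquad g_t^*(s)=\pi(U-se_i\mid y_j<t).$$
The function $g_t^*$ is $(2\varepsilon/t)$-small by (F1), so $\Lambda g_t^*\ge-C(\varepsilon/t)^{3/2}$ by Lemma C.1(i). Together with (10) and (13), this yields $\Lambda z(\cdot,t)\le O_*(\omega/\sqrt t)$. Lemma C.1(ii) now gives
$$\|z(\cdot,t)\|+sz(s,t)\le Cz(1,t)+O_*(\omega/\sqrt t),\qquad0<s,t\le1.\tag{14}$$
The same holds with the two variables exchanged.

Since $z(1,1)=0$, both $\|z(\cdot,1)\|$ and $\|z(1,\cdot)\|$ are $O_*(\omega)$, and $z(1,t)=O_*(\omega/t)$. Substituting into (14) gives $z(s,s)=O_*(\omega/s^2)$. We also claim that
$$\iint z(s,t)(1+s+t)e^{-s-t}\,ds\,dt=O_*(\omega).$$
On the strips $t\le1$ and $s\le1$, this follows by integrating (14) and its counterpart. On the region $s,t\ge1$, quasiconvexity of $z$ gives $z(s,t)\le z(v,1)+z(1,v)$ with $v=s+t-1$. The integral over this region is therefore at most $C(\|z(\cdot,1)\|+\|z(1,\cdot)\|)$, which proves the claim.

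By (13), we conclude that
$$r_{ab}=\phi_{ij}(a,b)+O_*(\omega)\ \ (a,b\ge1,\ a+b\le3),\qquad g(s,s)=\phi_{ij}(s,s)+O_*(\omega/s^2).\tag{15}$$
Substituting (12) and (15) into (11) gives
$$\varepsilon-\phi_i(0)-\phi_j(0)+\phi_{ij}(0,0)=O_*(\omega).$$
Hence, for $0<s\le1$,
$$\rho(y_i<s,\ y_j<s)=\varepsilon-e^{-s}g_i(s)-e^{-s}g_j(s)+e^{-2s}g(s,s)\le Cs\varepsilon+O_*(\omega/s^2).\tag{16}$$

**Step 4: A flux inequality.** Let $k_s(y)$ be the number of coordinates of $y$ below $s$. Consider the Lipschitz function
$$M(s)=\int(N-k_s)\,d\rho=e^{-s}\sum_jg_j(s).$$
The difference $M(s)-M(s+h)$ is at least the $\rho$-measure of the points that have a coordinate in $[s,s+h)$. We count such points separately in $\{k_s=0\}$ and in $\{k_s=1\}$.

First, $\rho(k_s=0)=e^{-Ns}(1-F(s))$. By (9) and $F\ge1/2$, this decreases at rate at least $(N+c)\rho(k_s=0)$.

Second, let $Q_i\subset\mathbb R_+^N$ be the set where $y_i$ is the only coordinate below $s$. Put $h'=h/(1+\kappa)$. Since $W+h'q_i\subset W$, (7) gives
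$$\rho(Q_i+h'q_i)\le e^{-h'(1-\kappa)(N-1)}\rho(Q_i).$$
Because $q_{ii}=0$, every point of $Q_i\setminus(Q_i+h'q_i)$ has a coordinate in $[s,s+h)$.

Summing these contributions and letting $h\to0$, we get, for almost every $s$,
$$-M'(s)\ge(N+c)\rho(k_s=0)+(1-2\kappa)(N-1)\rho(k_s=1).$$
Comparing with the definition of $M$ gives
$$e^{-s}\sum_jg_j'(s)=M'(s)+M(s)\le-c\rho(k_s=0)+2N\kappa\varepsilon+N\rho(k_s\ge2).$$
Let $0<\eta\le1$. Multiply by $e^s$ and average over $s\in[\eta/2,\eta]$. Using (12) on the left and (16) on the right, we obtain
$$\sum_j\phi_j'+c\rho(k_\eta=0)\le C(N\kappa+N^3\eta)\varepsilon+O_*(\omega/\eta^2).\tag{17}$$

The cone structure gives a lower bound on the same sum of slopes. Since $\mathbb E_\nu\sum_jy_j=N$, we have $\int\sum_jy_j\,d\rho=N\varepsilon$. So $\sum_j\phi_j(1)=N\varepsilon+O_*(\omega)$ by (12), and
$$\rho(k_\eta\ge1)\le\sum_j\big(\varepsilon-e^{-\eta}g_j(\eta)\big)\le\sum_j\phi_j'+CN\eta\varepsilon+O_*(\omega/\eta).\tag{18}$$
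Adding (17) and (18) yields
$$c\varepsilon\le C(N\kappa+N^3\eta)\varepsilon+O_*(\omega/\eta^2).$$
Choose $\eta$ to be a small constant multiple of $N^{-3}$. For large $A_0$, the quantity $N\kappa$ is also small, and so $\varepsilon=O_*(\omega)$.

**Step 5: Conclusion.** By (12) and (15), every $r_{ab}$ with $a+b\le3$ is now $O_*(\omega)$. Hence every such $m_{ab}$ is $1+O_*(\omega)$. By (8),
$$m_{20}-m_{10}=H_{ii}+O_*(\omega),\qquad m_{12}-m_{11}=H_{ij}+H_{jj}+O_*(\omega).$$
This holds for all $i\ne j$, so
$$\beta+\varepsilon=O_*(\Delta+\beta^2+\varepsilon^{3/2}).$$
Steps 1 and 2 show that $\beta$ and $\varepsilon$ are $O_*(\Delta^{1/8})$. For large $A_0$, the terms $\beta^2$ and $\varepsilon^{3/2}$ can therefore be absorbed into the left side, giving $\beta+\varepsilon=O_*(\Delta)$.

Finally, every point of $S\setminus T$ has a barycentric coordinate below $\beta$, so $|S\setminus T|/|S|\le N^2\beta$. The same argument with $(I+H)^{-1}$ gives $|T\setminus S|/|T|=O_*(\beta)$. Therefore
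$$\mathrm{TV}(B,S)\le\varepsilon+\mathrm{TV}(T,S)=O_*(\Delta).\qquad∎$$
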